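\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{algorithm}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\bits}{\{\pm1\}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\rare}{rare}

\begin{document}

\title{A Sharper Data Prism:\\ Semi-Verified Learning from Few Reviewers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ reviewers reports the values of $r$ random items out of $n$ Boolean items. An $\alpha$-fraction of the reviewers err independently at rate at most $p$, and the rest are adversarial. Meister and Valiant showed that if $\alpha>1/(2-2p)^r$, then all but $\eps n$ values can be recovered with probability $1-\delta$ from $\tilde\Theta(n^r)$ reviewers and $\tilde O(2^{2r}\log(1/\delta)/\eps)$ verified values.

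We reduce both requirements, for the same range of $\alpha$. The number of reviewers needed is $\Theta(n)$. A polynomial-time algorithm needs only $O(n+n^{t/2})$, where $t\le r$ is an integer determined by $r,p,\alpha$; for example, $t\le2$ when $p=0$ and $\alpha>1/(r+1)$. We give a trade-off between time and data below $n^{t/2}$, and a matching lower bound against low-degree tests. All of these algorithms use $O((d+\log(1/\delta))/\eps)$ verified values, for an explicit integer $d<r$ that equals $\lfloor\log_2(1/\alpha)\rfloor$ when $p=0$. This is optimal up to an absolute constant whenever verification is needed at all, and with $\tilde\Theta(n^r)$ reviewers it is attained in time $O(n)$. We also show that a semi-adversarial CSP has a constant number of solution clusters as soon as it has a large linear number of constraints.
\end{abstract}

\section{Introduction}

A retailer holds an archive of short surveys, each recording one anonymous customer's opinion of a few products. It would like to know what one small group of customers thinks of the whole catalogue, but the archive does not say which surveys came from that group. Meister and Valiant~\cite{MV18} discovered that the retailer need only ask the group about a constant number of products. This works even if the group's share of the archive is exponentially small in the length $r$ of a survey, and even if everyone else lies.

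Their method needs a very large archive. Every set of $r$ products must have been surveyed many times, so ten-question surveys about $n$ products call for more than $n^{10}$ customers. They asked whether far fewer customers, perhaps linearly many, could suffice. They also asked whether a fast algorithm can avoid a number of follow-up questions exponential in $r$.

This paper answers both questions. Our approach is to postpone verification to the very end. The archive alone is enough to sort the products into a constant number of cells, within which the group's opinion is almost constant. The follow-up questions are used only to label the cells.

\subsection{Formal Model}

We use the model of~\cite{MV18}, an instance of semi-verified learning~\cite{CSV17}. The true values form a vector $x\in\bits^n$. Reviewer $j\in[m]$ receives an independent, uniformly random tuple $e_j=(e_{j,1},\dots,e_{j,r})$ of distinct items and reports $y_j\in\bits^r$. (Unordered sets can be ordered at random.) We write $x_e$ for the restriction of $x$ to a tuple $e$.

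The set of \emph{good} reviewers is independent of the tuples and has size at least $(\alpha-o(1))m$ with probability $1-o(1)$. This covers a fixed set of $\alpha m$ good reviewers. It also covers the case that each reviewer is good independently with probability $\alpha$, which is the version our lower bounds use.

Good reviewers act independently of one another. Each errs on its $r$ items independently, with probabilities at most $p<1/2$ that may depend on its tuple, the true values and its private coins. The other reports are written by an adversary who sees $x$, all tuples and all good reports. Finally, the learner receives the \emph{verified} values of an independent, uniformly random set of $k$ items. It succeeds if its output differs from $x$ in at most $\eps n$ places.

Throughout, $r,p,\alpha,\eps,\delta$ are fixed, $n$ is sufficiently large, and
\[
\alpha>\frac1{(2-2p)^r}.
\]
Without this inequality the reports can be made independent of $x$~\cite{MV18}.

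\subsection{Summary of Results and Connections to Semi-Adversarial CSPs}

Two integers govern the problem. The first measures how well the adversary can hide correlations. For $u\in\bits^r$, let $N_u$ be the law of $u$ after each coordinate is flipped independently with probability $p$. Let $G_u$ be the convex hull of all such product laws with flip probabilities in $[0,p]$, and let
\[
K_u=\{\alpha g+(1-\alpha)b:\ g\in G_u,\ b\text{ any distribution on }\bits^r\}.
\]
This compact set consists of the possible laws of a report on a tuple with true values $u$. It contains every distribution that is pointwise at least $\alpha N_u$.

A \emph{strategy} is a choice of $Q_u\in K_u$ for every $u$. Call it \emph{$s$-hiding} if the following holds for some $\theta\in(-1,1)$: when $u$ has independent coordinates of mean $\theta$ and $y\sim Q_u$, the whole report $y$ is independent of $u_S$ for each $S\subseteq[r]$ with $|S|\le s$. Define
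\[
t=\text{the least $s$ for which no $s$-hiding strategy exists.}
\]

The second integer measures how many independent bits of $x$ the adversary can erase completely. Let $\beta(i)/2$ be the probability that the majority of $i$ votes is right, when each is wrong independently with probability $p$ and ties go to the first vote. Put $\beta(0)=1$. Then $\beta$ is nondecreasing and $2-2p\le\beta(i)\le2$ for $i\ge1$. Define
\[
d=\max\{s\ge0:\ \alpha\,\beta(r_1)\cdots\beta(r_s)\le1\text{ for all integers }r_i\ge0\text{ with }r_1+\dots+r_s\le r\}.
\]
The bounds on $\beta$ give $\lfloor\log_2(1/\alpha)\rfloor\le d\le\log_{2-2p}(1/\alpha)<r$.

\begin{theorem}\label{thm:main}
Fix $\eps,\delta\in(0,1/2)$ and $c\in(0,1)$, and suppose $\alpha>1/(2-2p)^r$. There are an absolute constant $C_0$ and a constant $C=C(r,p,\alpha,\eps,\delta,c)$ such that, given
\[
k=\left\lceil C_0\,\frac{d+\log(1/\delta)}{\eps}\right\rceil
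\]
verified values, one can recover $x$ up to $\eps n$ errors with probability at least $1-\delta$ in each of the following regimes.
\begin{enumerate}
\item[(a)] With $m\ge Cn$ reviewers, in time $2^{O(n)}$.
\item[(b)] With $m\ge Cn^{\max(1,t/2)}$ reviewers, in polynomial time. More generally, for $1\le\ell\le n^{1-c}$, with $m\ge Cn(n/\ell)^{\max(0,t/2-1)}$ reviewers, in time $n^{O_t(\ell)}$.
\item[(c)] With $m\ge Cn^r\log n$ reviewers, in time $O(n)$, given constant-time access to any review and to the tally of reports on any $r$-set.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{MV18} is regime (c) with $k=\tilde O(2^{2r}\log(1/\delta)/\eps)$. The next theorem shows that our $k$, and the number of reviewers in (a), are optimal. It also gives evidence that the whole trade-off in (b) is optimal. Say that a statistic has \emph{degree $D$} if it is a sum of functions that each depend on at most $D$ reviews $(e_j,y_j)$.

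\begin{theorem}\label{thm:lower}
Let $\eps,\delta\le1/8$, and consider learners that succeed with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $d\ge1$, every learner needs $k=\Omega((d+\log(1/\delta))/\eps)$, with an absolute constant, however large $m$ is. Every learner with constant $k$ needs $m=\Omega(n/r)$.
\item[(b)] Suppose $t\ge3$. There are a constant $\eps_0>0$, a law $\mathbb P$ of reviews arising from the model with a random $x$, and a law $\mathbb P_0$ under which reports are independent of tuples, with the following properties. If $D\le n$ and $m=o(n(n/D)^{t/2-1})$, every degree-$D$ statistic $f$ satisfies
\[
|\E_{\mathbb P}f-\E_{\mathbb P_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}f}.
\]
On the other hand, a learner with $\eps\le\eps_0$ and constant $k$ yields a test that accepts $\mathbb P$ with probability at least $1-\delta-o(1)$ and $\mathbb P_0$ with probability $o(1)$. The test runs the learner $2^k$ times and uses $\lceil\log n\rceil$ extra reviewers.
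\end{enumerate}
\end{theorem}

When $d=0$, our algorithms need no verified values. Part (b) concerns a restricted class of tests, and is not a lower bound for all efficient algorithms.

As in~\cite{MV18}, the results have counterparts for constraint satisfaction. Here a \emph{constraint} on $r$ variables forbids at least one of their $2^r$ assignments.

\begin{theorem}\label{thm:csp}
Fix $r$ and $\eps,\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Suppose every $r$-set carries a constraint that $x$ satisfies. From $k=O((r+\log(1/\delta))/\eps)$ verified values, one can recover $x$ up to $\eps n$ errors with probability $1-\delta$, in time $n\cdot k^{O(r)}$.
\item[(b)] Draw $m\ge Cn$ random $r$-tuples, where $C=C(r,\eps,\delta)$. With probability $1-\delta$, for every way of placing constraints on them, there are $O_{r,\eps}(1)$ vectors such that each satisfying assignment is within distance $\eps n$ of one of them. If $m\ge Cn^{\max(1,r/2)}$, these vectors can be found in polynomial time.
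\end{enumerate}
\end{theorem}

Part (a) has the linear running time of Theorem~2 of~\cite{MV18}, and uses fewer verified values than their information-theoretic bound $O((r\log(1/\eps)+\log(1/\delta))/\eps)$. They also suggested that $n^{r/2}$ constraints might be the threshold for a constant number of solution clusters. Part (b) shows that this is not so for $r\ge3$.

The exponent $t$ can be bounded explicitly.

\begin{proposition}\label{prop:t}
Let $s\ge1$ be an integer.
\begin{enumerate}
\item[(i)] We have $t\le r$ and $t\le1+\log_{2-2p}(1/\alpha)$. Moreover, $t=r$ if and only if $\alpha\le(2-2p)^{-(r-1)}$.
\item[(ii)] If $p=0$ and $\alpha\sum_{i\le s}\binom ri>1$, then $t\le2s$.
\item[(iii)] If $\alpha\le(2r)^{-s}$, then $t>2s$.
\item[(iv)] If $p>0$, then $t\ge\log_{(1-p)/p}(1/\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take an $s$-hiding strategy with $s\le r$ and a set $S$ of size $s$. Every $v\in\bits^S$ satisfies $\Pr[y_S=v]=\Pr[y_S=v\mid u_S=v]\ge\alpha(1-p)^s$. Summing over $v$ gives $\alpha(2-2p)^s\le1$. This proves the upper bounds and the ``only if''.

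Conversely, if $\alpha\le(2-2p)^{-(r-1)}$, then $\rho=\alpha(2-2p)^r-1$ lies in $(0,1-2p]$. Put
\begin{equation}\label{eq:xor}
Q_u(y)=2^{-r}\Big(1+\rho\prod_a u_ay_a\Big).
\end{equation}
We have $\alpha N_u(y)\le2^{-r}(1+\rho)$ for all $y$, and $\alpha N_u(y)\le2^{-r}(1+\rho)\frac p{1-p}\le2^{-r}(1-\rho)$ for $y\ne u$. So $Q_u\in K_u$, and this strategy is $(r-1)$-hiding with $\theta=0$.

(ii) We adapt the proof of Rao's bound for orthogonal arrays. Suppose some strategy is $2s$-hiding at $\theta$. The functions $\chi_S(u)=\prod_{a\in S}(u_a-\theta)/\sqrt{1-\theta^2}$ are orthonormal under the law of $u$. Let $\Gamma(y,u)=\sum_{|S|\le s}\chi_S(y)\chi_S(u)$ and $f_y(u)=\Gamma(y,u)^2/\Gamma(y,y)$. For fixed $y$, the function $f_y$ is nonnegative, has mean $1$ and has degree at most $2s$. Hiding therefore gives $\E f_y(u)=1$ under the joint law of $(u,y)$. But $Q_u(u)\ge\alpha$, so $\E f_y(u)\ge\alpha\,\E\,\Gamma(u,u)=\alpha\sum_{i\le s}\binom ri>1$.

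(iii) The dual BCH code gives a subgroup of $\bits^r$, of size at most $(2r)^s$, whose uniform element $w$ is $2s$-wise uniform. Let $Q_u$ be the law of the coordinatewise product of $w$ with an independent sample from $N_u$. Then $Q_u\ge\alpha N_u$. For uniform $u$, the law of $u$ given $y$ is $2s$-wise uniform, so the strategy is $2s$-hiding.

(iv) It suffices to build an $s$-hiding strategy when $\alpha(\frac{1-p}p)^s<1$. Identify $u$ with its set $U$ of negative coordinates, and let $\nu=N_\emptyset$ and $q=(1-\theta)/2$. Note that $\alpha N_U<\nu$ pointwise when $|U|\le s$. Put $Q_U=N_U$ for $|U|>s$. For $|T|\le s$, in decreasing order of size, put
\[
Q_T=\nu-\sum_{U\supsetneq T}\Big(\frac q{1-q}\Big)^{|U|-|T|}(Q_U-\nu).
\]
Each $Q_T$ has total mass $1$ and tends to $\nu$ as $q\to0$, so $Q_T\in K_T$ for small $q>0$. The display says that, for each $|T|\le s$, the law of $y$ given $U\supseteq T$ is $\nu$. By inclusion--exclusion the strategy is $s$-hiding.
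\end{proof}

\begin{example}
Take $r=10$ and $p=0$. For every $\alpha>1/1024$, recovery is possible from $O(n)$ reviewers, and in polynomial time from $O(n^5)$, where~\cite{MV18} uses $\tilde\Theta(n^{10})$. The polynomial-time requirement falls to $O(n^2)$ for $\alpha>1/56$, and to $O(n)$ for $\alpha>1/11$. Just above these two thresholds, running~\cite{MV18} on the shortest usable sub-tuples takes $\tilde\Theta(n^6)$ and $\tilde\Theta(n^4)$ reviewers.
\end{example}

\begin{example}
Let $r=\operatorname{polylog}(1/\alpha)$, the regime in which~\cite{MV18} asked for linearly many reviewers. Theorem~\ref{thm:main}(a) achieves this. However, $t\to\infty$ as $\alpha\to0$ by Proposition~\ref{prop:t}(iii), so Theorem~\ref{thm:lower}(b) is evidence that no efficient algorithm does.
\end{example}

\subsection{Related Work}

The closest work is~\cite{MV18}, and we know of no later improvement to its bounds in this model. Steinhardt, Valiant and Charikar~\cite{SVC16} use linearly many reviewers in a related rating model, but each reviewer must evaluate $\operatorname{poly}(1/\alpha,1/\eps)$ items; see also~\cite{CSV17}. In Theorem~\ref{thm:main}, $r$ can be logarithmic in $1/\alpha$ and does not depend on $\eps$. Zeng and Shen~\cite{ZS23} study a different semi-verified problem, the learning of threshold functions from a crowd.

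For $p=0$ the problem resembles approximate list decoding of direct product codes~\cite{IJKW10} and direct sum codes~\cite{AJQST20}. There the adversary also chooses which tuples are answered correctly, which rules out arbitrarily small $\eps$ at fixed $r$ and $\alpha$. Our partitions come from an energy increment in the style of Frieze and Kannan~\cite{FK99}. The idea of decoding by labeling the cells of a weakly regular partition is used by Jeronimo, Srivastava and Tulsiani~\cite{JST21}.

For CSPs with random scopes and adversarial signs, d'Orsi and Trevisan~\cite{DT23} find a near-optimal assignment from $O(n^{r/2})$ constraints. Anderson, Manohar and Xu~\cite{AMX26} extend this to the subexponential trade-off of~\cite{RRS17}. Our condition (T3) below is essentially their \emph{certifiable expansion}, and like them we use it to carry an error bound from the complete hypergraph to the sparse one. Those algorithms return one near-optimal assignment, which in our setting may be unrelated to $x$. The recovery algorithms of~\cite{FPV15,BHLM26} assume a fixed planting distribution and no adversary.

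The parameter $t$ is an analogue of the distribution complexity of~\cite{FPV15}, and of the limited-independence conditions that govern refutation~\cite{AOW15,CdX26}. We use two recent results as black boxes: the optimal PAC bounds of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{ACSZ23}, and the XOR refutation theorem of Schmidhuber and Hastings~\cite{SH26}. The absence of logarithms in Theorem~\ref{thm:main}(b) is inherited from the latter. Theorem~\ref{thm:lower}(b) follows the low-degree method~\cite{KWB19}, a standard predictor of hardness that does have known exceptions~\cite{BHJK25}. For noisy XOR, such a bound appears in~\cite{SH26}.

\section{The Algorithm}\label{sec:alg}

This section proves Theorem~\ref{thm:main}(a). The only slow step is a search over $\bits^n$, which Section~\ref{sec:efficient} replaces.

\subsection{Intuition: Mixed Cells Give Themselves Away}

Suppose a large set of items contains many items of each value, and consider the reviewers whose tuples lie inside it. By the definition of $t$, their reports must be correlated with the true values of some $t$ of their items. The learner does not know $x$, but it can look for \emph{any} vector $z$ that shows such a correlation, and split the set according to $z$.

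The vector it finds may be one of the adversary's decoys. Even so, the split makes the reports more predictable from the cells, and this can happen only a constant number of times. Once no vector shows a correlation, $x$ does not either, and so almost no mixed cells remain.

To make this precise we need two properties of the data. A \emph{box} is a product $B=B_1\times\dots\times B_r$ of subsets of $[n]$, and $\vol(B)=|B|/n^r$. Let
\[
F_B(y)=\frac1m\,\#\{j:\ e_j\in B,\ y_j=y\}.
\]
The properties, with tolerance $\kappa>0$, are as follows.
\begin{enumerate}
\item[(T1)] Every box satisfies $\big|\,\|F_B\|_1-\vol(B)\big|\le\kappa$.
\item[(T2)] For every $u\in\bits^r$ and every box such that $x$ equals $u_a$ throughout $B_a$ for each $a$, some $Q\in K_u$ satisfies $\|F_B-\vol(B)Q\|_1\le\kappa$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
If $m\ge C(r,\kappa)n$, then (T1) and (T2) hold with probability $1-o(1)$, whatever the adversary does.
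\end{lemma}

\begin{proof}
Condition on the good set, and treat any surplus good reviewers as bad, so that the good set $G$ has size $\alpha'm$ with $\alpha'=\alpha-o(1)$. Consider the quantities
\[
\tfrac1m\#\{j\in G:e_j\in B,\ y_j=y\}\qquad\text{and}\qquad\tfrac1m\#\{j\notin G:e_j\in B\}.
\]
Each is $1/m$ times a sum of independent indicators, and none involves the adversary's reports. There are at most $2^{rn}$ boxes. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these quantities are within $\kappa/2^{r+2}$ of their means. Since $w=\Pr[e_j\in B]$ is within $r^2/n$ of $\vol(B)$, (T1) follows.

For a box as in (T2), convexity shows that the mean contribution of $G$ to $F_B$ is $\alpha'wg$ for some $g\in G_u$. The other reviewers contribute a multiple of some distribution $b$, with total mass within $\kappa/2^{r+2}$ of $(1-\alpha')w$. Take $Q=\alpha g+(1-\alpha)b$. The error is at most $(2^r+1)\kappa/2^{r+2}+o(1)\le\kappa$.
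\end{proof}

\subsection{From Regular Partitions to Pure Partitions}

For a partition $P$ of $[n]$, we also write $P$ for the matrix that averages a vector over each cell. A \emph{$P$-box} is a product of $r$ cells, not necessarily distinct. The \emph{impurity} of $P$ is the fraction of items in the minority of their cell:
\[
\imp(P)=\tfrac12\,\E_i\big(1-|(Px)_i|\big).
\]
Here and below, $\E_i$ and $\E_j$ are uniform averages over items and reviewers.

A \emph{$P$-test} consists of a set $S\subseteq[r]$ with $1\le|S|\le t$, and a sign $\phi(B,y)\in\bits$ for each $P$-box $B$ and report $y$. Write $\phi_j=\phi(B,y_j)$, where $B$ is the $P$-box containing $e_j$. The value of the test at $z\in\bits^n$ is
\[
\val(z)=\E_j\,\phi_j\prod_{a\in S}h(e_{j,a}),\qquad\text{where }h=\frac{z-Pz}2.
\]
Call $P$ \emph{$\eta$-regular} if $\val(z)\le\eta$ for every $P$-test and every $z$.

A test has degree at most $t$ in the unknown $z$, but it sees the cells of all $r$ items. The low degree is what will give the exponent $t/2$. Seeing all $r$ cells prevents the adversary from cancelling a correlation in one box against an opposite correlation in another.

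\begin{lemma}\label{lem:pure}
For every $\xi\in(0,1)$ there is $\eta>0$, depending only on $\xi,r,p,\alpha$, with the following property. If $P$ is $\eta$-regular with at most $L$ cells, and (T2) holds with $\kappa\le\eta/(2L)^r$, then $\imp(P)\le\xi$.
\end{lemma}

\begin{proof}
For $\mu\in[-1,1]^r$, let $\pi_\mu$ be the product law on $\bits^r$ with mean $\mu$. Define
\[
\Delta(\mu)=\min_{\text{strategies }Q}\ \sum_{1\le|S|\le t}\ \sum_y\Big|\sum_u\pi_\mu(u)Q_u(y)\prod_{a\in S}\frac{u_a-\mu_a}2\Big|.
\]
The strategies form a compact set, so $\Delta$ is continuous. If $\Delta(\theta,\dots,\theta)=0$ with $|\theta|<1$, then under the minimizing strategy, conditioning on $y$ changes no moment of $u$ of order at most $t$. That strategy would be $t$-hiding. Hence $\Delta(\theta,\dots,\theta)>0$ for all $|\theta|<1$.

By compactness and uniform continuity, there are $b>0$ and a division of $[-1+\xi,1-\xi]$ into $J$ intervals such that $\Delta(\mu)\ge b$ whenever all coordinates of $\mu$ lie in the same interval. Set $\eta=b(\xi/J)^r/2^{r+1}$.

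Suppose $\imp(P)>\xi$. Then more than a $\xi$-fraction of the items have $|(Px)_i|\le1-\xi$. So for one of the $J$ intervals, the cells whose mean lies in that interval cover at least a $\xi/J$ fraction of the items. Writing $\mu_B$ for the vector of means of $x$ on the sides of a $P$-box $B$, we get
\begin{equation}\label{eq:mixed}
\sum_B\vol(B)\Delta(\mu_B)\ge b(\xi/J)^r=2^{r+1}\eta.
\end{equation}

Now split each $P$-box $B$ according to $x$ into $2^r$ boxes $B^u$, of volumes $\vol(B)\pi_{\mu_B}(u)$. Property (T2) supplies $Q^B_u\in K_u$ for each of them, and these form a strategy $Q^B$. Fix $S$, take $z=x$, and choose the signs $\phi$ to maximize the value. Regularity gives
\begin{align*}
\eta&\ge\sum_{B,y}\Big|\sum_uF_{B^u}(y)\prod_{a\in S}\frac{u_a-\mu_{B,a}}2\Big|\\
&\ge\sum_B\vol(B)\sum_y\Big|\sum_u\pi_{\mu_B}(u)Q^B_u(y)\prod_{a\in S}\frac{u_a-\mu_{B,a}}2\Big|-(2L)^r\kappa.
\end{align*}
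There are fewer than $2^r$ sets $S$. Summing over them gives $\sum_B\vol(B)\Delta(\mu_B)<2^{r+1}\eta$, which contradicts~\eqref{eq:mixed}.
\end{proof}

It matters that $\eta$ does not depend on $L$, because $L$ will depend on $\eta$.

\subsection{The Basic Algorithm}

The first half of the algorithm uses no verified values.

\begin{algorithm}[H]
FIND CELLS:\\
Input: The reviews and a parameter $\eta>0$.\\
Output: An $\eta$-regular partition.
\begin{enumerate}
\item Start with $P=\{[n]\}$ and let $R=\lceil2^{r+6}/\eta^2\rceil$.
\item While some $P$-test and some $z\in\bits^n$ have $\val(z)>\eta$, split every cell according to $z$. Output FAIL if this happens more than $R$ times.
\item Output $P$.
\end{enumerate}
\end{algorithm}

To measure progress, let $Y_j\in\mathbb R^{2^r}$ be the indicator vector of the report $y_j$. Let $Y_j^P$ be the average of these vectors over all reviewers in the same $P$-box as $j$. Define the \emph{energy} $\Phi(P)=\E_j\|Y_j^P\|_2^2\in[0,1]$.

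\begin{lemma}\label{lem:energy}
Let $P'$ refine $P$ and have at most $L$ cells, and assume (T1) with $\kappa\le\eta/(8L^r)$. Let $W:[n]^r\to[-1,1]$ be constant on each $P'$-box and have average zero on each $P$-box. If the signs of some $P$-test satisfy $\E_j\phi_jW(e_j)\ge\eta/4$, then $\Phi(P')\ge\Phi(P)+\eta^2/2^{r+6}$.
\end{lemma}

\begin{proof}
Let $\psi_j$ be the vector $\phi(B,\cdot)$, where $B$ is the $P$-box of $e_j$, so that $\phi_j=\langle\psi_j,Y_j\rangle$. Since $W(e_j)\psi_j$ depends only on the $P'$-box of $e_j$,
\[
\E_jW(e_j)\langle\psi_j,Y_j^{P'}\rangle=\E_j\phi_jW(e_j)\ge\eta/4.
\]
The number $\langle\psi_j,Y_j^P\rangle\in[-1,1]$ depends only on the $P$-box of $e_j$, and $W$ averages to zero on that box. Applying (T1) to each $P'$-box gives $|\E_jW(e_j)\langle\psi_j,Y^P_j\rangle|\le L^r\kappa\le\eta/8$. We subtract, and use Cauchy--Schwarz and then Pythagoras:
\[
(\eta/8)^2\le2^r\,\E_j\|Y_j^{P'}-Y_j^P\|_2^2=2^r\big(\Phi(P')-\Phi(P)\big).\qedhere
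\]
\end{proof}

\begin{lemma}\label{lem:find}
Let $L=2^{R+1}$. If (T1) holds with $\kappa\le\eta/(8L^r)$, then FindCells outputs an $\eta$-regular partition with at most $L$ cells.
\end{lemma}

\begin{proof}
In each of the first $R+1$ rounds, Lemma~\ref{lem:energy} applies with $W(e)=\prod_{a\in S}h(e_a)$, because $h$ is constant on the new cells and $Ph=0$. As $\Phi\le1$, there are at most $R$ rounds.
\end{proof}

The second half labels the cells. There are too many cells to verify each one, but the reviews exclude one labeling of every $d+1$ cells.

By the maximality of $d$ and the monotonicity of $\beta$, there are positive integers $r_1,\dots,r_{d+1}$ with sum $r$ such that $\alpha\prod_i\beta(r_i)=1+\gamma$ for some $\gamma>0$. Divide the $r$ coordinates into consecutive blocks of these sizes. Let $\maj(y)\in\bits^{d+1}$ list the majority of $y$ in each block, with ties going to the block's first coordinate.

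We use the following result. A \emph{partial class} is a set of functions into $\{1,-1,\star\}$. It shatters a set if it realizes every $\pm1$ labeling of that set, and this defines its VC dimension.

\begin{fact}[\cite{ACSZ23}]\label{fact:partial}
For every partial class of VC dimension at most $d$ there is a learner with the following guarantee. Suppose it receives $k$ independent samples from a distribution of $\pm1$-labeled points on which some member of the class has error zero. With probability $1-\delta$, its output has error $O((d+\log(2/\delta))/k)$, where the constant is absolute.
\end{fact}

\begin{algorithm}[H]
LABEL CELLS:\\
Input: The reviews, a partition $P$, and $k$ verified values.\\
Output: A value for each item.
\begin{enumerate}
\item For each sequence $V=(V_1,\dots,V_{d+1})$ of distinct cells, consider the reviewers with $e_j\in V_1^{r_1}\times\dots\times V_{d+1}^{r_{d+1}}$. Let $\rare(V)$ be an element of $\bits^{d+1}$ that occurs least often as $\maj(y_j)$ among them.
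\item Let $H$ consist of all maps $f:P\to\{1,-1,\star\}$ with $(f(V_1),\dots,f(V_{d+1}))\ne\rare(V)$ for every $V$.
\item Run the learner of Fact~\ref{fact:partial} for $H$ on the pairs (cell of $i$, $x_i$), for the verified items $i$. Give each item the label predicted for its cell, reading $\star$ as $1$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:label}
Let $k$ be as in Theorem~\ref{thm:main}. There is $\xi>0$ such that for every $L$ there is $\kappa>0$ with the following property. Fix reviews satisfying (T1) and (T2), and a partition $P$ with at most $L$ cells and $\imp(P)\le\xi$. Then LabelCells makes at most $\eps n$ errors, with probability at least $1-\delta/2$ over the verified set. It runs in time $O(m+n)$.
\end{lemma}

\begin{proof}
Choose $\zeta>0$ with $(1-\zeta)^r(1+\gamma)\ge1+\gamma/2$ and $3\zeta\le\min\{\eps/2,\delta/(8k)\}$, and put $\xi=\zeta^2$. Call a cell \emph{clean} if it has at least $\zeta n/L$ items and its minority is at most a $\zeta$-fraction of it. The \emph{core} consists of the majority items of the clean cells. The fraction of items outside the core is at most $\zeta+\xi/\zeta+\xi\le3\zeta$.

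Let $f^*$ give each clean cell its majority value and every other cell $\star$. We claim that $f^*\in H$. Take distinct clean cells $V_1,\dots,V_{d+1}$ with majority values $v\in\bits^{d+1}$, and let $B$ be the box in Step~1. Its core part is a box of volume at least $(1-\zeta)^r\vol(B)$, on which the true values $u$ equal $v_i$ throughout block $i$.

Lowering error probabilities can only help a majority vote. So under every $Q\in K_u$, the event $\maj(y)=v$ has probability at least $\alpha\prod_i(\beta(r_i)/2)=(1+\gamma)2^{-(d+1)}$. By (T2) and (T1),
\[
\sum_{y:\,\maj(y)=v}F_B(y)\ \ge\ \frac{(1+\gamma/2)\vol(B)}{2^{d+1}}-\kappa\ >\ \frac{\vol(B)+\kappa}{2^{d+1}}\ \ge\ \frac{\|F_B\|_1}{2^{d+1}}.
\]
The strict inequality holds for small enough $\kappa$, since $\vol(B)\ge(\zeta/L)^r$. Thus $v$ occurs more often than average, so $v\ne\rare(V)$. This proves the claim.

By construction, $H$ has VC dimension at most $d$. Except with probability $k^2/n+3\zeta k\le\delta/4$, the verified items can be coupled to equal $k$ independent uniform items of the core. For a large enough absolute $C_0$, Fact~\ref{fact:partial} then gives error at most $\eps/2$ on the core, except with probability $\delta/4$. Items outside the core add at most $\eps n/2$ errors. Apart from one pass over the reviews and one over the items, the computation has constant size.
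\end{proof}

When $d=0$, the claim says that each clean cell $V$ has majority value $-\rare(V)$, so no verification is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose the constants in this order: $\xi$ from Lemma~\ref{lem:label}, then $\eta$ from Lemma~\ref{lem:pure}, then $L$ from Lemma~\ref{lem:find}, then $\kappa$ small enough for all three, and finally $C$ from Lemma~\ref{lem:typical}. Keep a random set of $\lceil Cn\rceil$ reviewers; these again satisfy the assumptions of Lemma~\ref{lem:typical}. With probability $1-o(1)$, FindCells returns an $\eta$-regular partition, whose impurity is at most $\xi$. LabelCells then succeeds with probability $1-\delta/2$. The numbers of rounds and of tests are constant, so the running time is $2^{O(n)}$.
\end{proof}

\section{An Efficient Algorithm}\label{sec:efficient}

\subsection{Polynomial Time from $n^{t/2}$ Reviewers}

We replace the search over $z$ by a semidefinite relaxation. For even $D$, a \emph{degree-$D$ pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $D$ in $z_1,\dots,z_n$, taken modulo $z_i^2=1$, such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le D/2$. Its \emph{moment function} is $T\mapsto\pE z_T$, where $z_T=\prod_{i\in T}z_i$. Equivalently, a function $w$ on sets of size at most $D$ is a moment function if $w(\emptyset)=1$ and the matrix $(w(T\triangle T'))_{|T|,|T'|\le D/2}$ is positive semidefinite. All its values lie in $[-1,1]$.

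The moment functions form a convex body containing a ball of radius $n^{-O(D)}$ about the moments of the uniform distribution. So, in time $n^{O(D)}$, the ellipsoid method finds one that maximizes $\pE\val(z)$ up to any constant additive error.

\begin{fact}[{\cite[Theorem~2.5]{SH26}}]\label{fact:xor}
Fix $s\ge2$ and $c,\kappa\in(0,1)$. There is a constant $C$ such that the following holds for $s\le\ell\le n^{1-c}$ and $m=\lceil Cn(n/\ell)^{s/2-1}\rceil$. Let $T_1,\dots,T_m$ be independent uniform $s$-subsets of $[n]$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. With probability $1-o(1)$, the bounds $\pm\frac1m\sum_j\sigma_jz_{T_j}\le\kappa$ have sum-of-squares proofs of degree $O_s(\ell)$. In particular, they hold under every pseudo-expectation of at least that degree.
\end{fact}

We need one more property of the tuples. Write $e_{j,S}=\{e_{j,a}:a\in S\}$.
\begin{enumerate}
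\item[(T3)] For every $S\subseteq[r]$ with $1\le|S|\le t$ and every degree-$D$ moment function $w$, we have $|\E_jw(e_{j,S})-\E_Tw(T)|\le\kappa$, where $T$ is a uniform set of $|S|$ items.
\end{enumerate}

\begin{lemma}\label{lem:t3}
For $1\le\ell\le n^{1-c}$ there is an even $D=O_t(\ell)$, with $D\ge2t$, such that (T3) holds with probability $1-\delta/4$ whenever $m\ge C(r,\kappa,\delta,c)\,n(n/\ell)^{\max(0,t/2-1)}$.
\end{lemma}

\begin{proof}
Fix $S$ and let $s=|S|$. The sets $e_{j,S}$ are independent and uniform. By symmetrization, the expected supremum over $w$ of the deviation in (T3) is at most
\[
2\,\E\sup_w\Big|\frac1m\sum_j\sigma_jw(e_{j,S})\Big|.
\]
This is nonincreasing in $m$, as one sees by averaging over subsets of the reviewers. For $s=1$ it is at most $\frac2m\sum_i\E|\sum_{j:e_{j,S}=\{i\}}\sigma_j|\le2\sqrt{n/m}$. For $2\le s\le t$, the supremum never exceeds $1$, so Fact~\ref{fact:xor} at level $\max(\ell,t)$ makes the expectation as small as we like for large $C$. Make it at most $\kappa\delta/2^{r+2}$, and apply Markov's inequality and a union bound over $S$.
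\end{proof}

Property (T3) is useful because moment functions are closed under two operations.

\begin{lemma}\label{lem:closure}
The pointwise product of two degree-$D$ moment functions is a degree-$D$ moment function. So is $T\mapsto\pE\prod_{i\in T}(Az)_i$, for every degree-$D$ pseudo-expectation $\pE$ and every $n\times n$ matrix $A$ whose rows have $\ell_1$ norm at most $1$.
\end{lemma}

\begin{proof}
The first statement is the Schur product theorem. For the second, write $(Az)_i$ as the expectation of a random signed variable $\sigma_iz_{f(i)}$, chosen independently for each $i$. For every outcome, composing $\pE$ with the substitution $z_i\mapsto\sigma_iz_{f(i)}$ gives a degree-$D$ pseudo-expectation. The average of these has the stated moments.
\end{proof}

The algorithm never rounds $\pE$ to an assignment. It refines the partition until the relevant moments are nearly constant on boxes. Below, $\|\cdot\|$ is the $L^2$ norm under the uniform probability measure.

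\begin{algorithm}[H]
EFFICIENT FIND CELLS:\\
Input: The reviews, a parameter $\eta>0$, and an even degree $D\ge2t$.\\
Output: An $\eta$-regular partition.\\
Start with $P=\{[n]\}$ and $\lambda=\eta/(8t)$. Repeat the following, and output FAIL if Step~4 is reached more than $R=\lceil2^{r+6}/\eta^2\rceil$ times.
\begin{enumerate}
\item For each $P$-test, find a degree-$D$ pseudo-expectation that maximizes $\pE\val(z)$ to within $\eta/2$. If no value found exceeds $\eta/2$, output $P$.
\item Otherwise take a test $(S,\phi)$ and $\pE$ with $\pE\val(z)>\eta/2$. With $s=|S|$ and $h=(z-Pz)/2$, define $M(i_1,\dots,i_s)=\pE\,h_{i_1}\cdots h_{i_s}$ on $[n]^s$.
\item Set $P'=P$. While some function $f=M(\cdot,i_2,\dots,i_s)$ has $\|f-P'f\|>\lambda$, divide $[-1,1]$ into $\lceil4/\lambda\rceil$ equal intervals, and split each cell of $P'$ according to the interval containing $f(i)$.
\item Replace $P$ by $P'$.
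\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:efficient}
There are $L$ and $\kappa>0$, depending only on $r$ and $\eta$, such that under (T1) and (T3), EfficientFindCells outputs an $\eta$-regular partition with at most $L$ cells. It runs in time $m\cdot n^{O(D)}$.
\end{proposition}

\begin{proof}
Evaluation at a point of $\bits^n$ is a pseudo-expectation, so any partition output in Step~1 is $\eta$-regular. We show that Step~3 makes a bounded number of splits, and then that each round raises the energy.

The form $(f,g)\mapsto\pE fg$ is positive semidefinite on polynomials of degree at most $t$, and each monomial has norm $1$. The coefficients of any product $g$ of at most $t$ of the $h_i$ have total absolute value at most $1$. Hence $\pE g^2\le1$ and $|M|\le1$. For the same reason, $\Psi(P')=\E_i\pE(P'h)_i^2$ lies in $[0,1]$.

Suppose Step~3 refines $P'$ to $P''$ using $f(i)=\pE h_ig$, where $g=h_{i_2}\cdots h_{i_s}$. Then $\|f-P''f\|\le\lambda/2$. By Pythagoras and Cauchy--Schwarz,
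\[
\Psi(P'')-\Psi(P')=\E_i\pE\big((P''-P')h\big)_i^2\ge\|(P''-P')f\|^2=\|f-P'f\|^2-\|f-P''f\|^2>\tfrac34\lambda^2.
\]
So Step~3 makes at most $2/\lambda^2$ splits. Since $\lambda\ge\eta/(8r)$, the number of cells throughout the first $R+1$ rounds is at most some $L=L(r,\eta)$. Let $\kappa=\min\{\eta/(8L^r),\eta^2/128\}$.

Now let $P'$ be the partition at the end of Step~3, and define
\[
M'(i_1,\dots,i_s)=\pE\,(P'h)_{i_1}\cdots(P'h)_{i_s}.
\]
This is $M$ averaged over the cells of $P'$ in every coordinate. By the stopping rule and the symmetry of $M$, averaging any one coordinate moves $M$ by at most $\lambda$. Averaging is a contraction, so telescoping gives $\|M-M'\|\le s\lambda\le\eta/8$.

We transfer this bound to the observed tuples. The matrices $(I-P)/2$ and $P'(I-P)/2=(P'-P)/2$ have rows of $\ell_1$ norm at most $1$. By Lemma~\ref{lem:closure}, each of $M^2$, $MM'$ and $(M')^2$ agrees with a degree-$D$ moment function on tuples of distinct items. Apply (T3) to these three functions. A uniform element of $[n]^s$ has a repeated entry with probability at most $t^2/n$, so
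\[
\E_j(M-M')^2(e_{j,S})\le\|M-M'\|^2+4\kappa+4t^2/n\le(\eta/4)^2.
\]
Since $\E_j\phi_jM(e_{j,S})=\pE\val(z)>\eta/2$, it follows that $\E_j\phi_jM'(e_{j,S})\ge\eta/4$.

The function $W(e)=M'((e_a)_{a\in S})$ is bounded by $1$ and constant on $P'$-boxes. It has average zero on each $P$-box, because $PP'h=Ph=0$ identically. By Lemma~\ref{lem:energy}, the round raises $\Phi$ by at least $\eta^2/2^{r+6}$, so Step~4 is reached at most $R$ times. Each round solves a constant number of semidefinite programs and makes a constant number of passes over the reviews and over $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Follow the proof of part (a), with Proposition~\ref{prop:efficient} in place of Lemma~\ref{lem:find}. Take $C$ large enough for Lemma~\ref{lem:t3} as well, and keep a random set of just the stated number of reviewers. The failure probability is at most $o(1)+\delta/4+\delta/2$, and the time is $n^{O_t(\ell)}$.
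\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}(b)]
Let $y_j$ be an assignment forbidden on $e_j$. Replace $K_u$ by the set of distributions with $Q(u)=0$, and replace $t$ by $r$. Lemma~\ref{lem:pure} used only that the sets $K_u$ are nonempty and compact and admit no $t$-hiding strategy. This still holds, since an $r$-hiding strategy would be a single distribution that vanishes everywhere.

Properties (T1) and (T3) concern only the tuples. If $x$ is any satisfying assignment, then $F_B(u)=0$ for each box in (T2), so (T1) implies (T2) for $x$. Both partition algorithms run without reference to $x$. Their output therefore has impurity at most $\eps$ for all satisfying assignments simultaneously, if $\eta$ is chosen for $\xi=\eps$. Take the at most $2^L$ sign vectors that are constant on its cells.
\end{proof}

\subsection{Linear Time from a Dense Dataset}

When every $r$-set is constrained, the satisfying assignments have VC dimension less than $r$, as observed in~\cite{MV18}. To exploit this quickly, note that a one-inclusion prediction for an item needs only the constraints among that item and the verified ones.

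\begin{fact}[\cite{HLW94}]\label{fact:oig}
If $H\subseteq\bits^U$ has VC dimension at most $s$, then the graph joining members of $H$ at Hamming distance $1$ has an orientation with all out-degrees at most $s$. One can be found in time polynomial in $|H|$ and $|U|$.
\end{fact}

\begin{fact}[\cite{ACSZ23}]\label{fact:loo}
Suppose a predictor ignores the order of its training data, and makes at most $s$ leave-one-out errors on every sample labeled by $x$. Draw $k$ independent labeled samples, with $4\mid k$. With probability $1-\delta$, the predictors trained on the prefixes of lengths $k/4,\dots,k-1$ have average error $O((s+\log(2/\delta))/k)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:csp}(a)]
For a set $U$ of at most $k$ items, let $H_U$ consist of the assignments to $U$ that satisfy all constraints inside $U$. It contains $x|_U$ and has VC dimension at most $r-1$. By Sauer's lemma, $|H_U|\le(k+1)^{r-1}$, and the same holds for each subset of $U$. So we can list $H_U$ in time $k^{O(r)}$ by adding one item at a time. Orient its graph by Fact~\ref{fact:oig}, in a way that depends only on $U$.

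To predict an item $i$ that is in the training sample, copy its label. Otherwise let $U$ consist of $i$ and the training items. At most two members of $H_U$ agree with the training labels. If there is one, follow it. If there are two, follow the head of the edge between them. If there are none, predict $1$.

On a sample labeled by $x$ with item set $U$, distinct leave-one-out errors correspond to distinct edges leaving $x|_U$. There are at most $r-1$ of them. We output the majority vote of the prefix predictors in Fact~\ref{fact:loo}, whose error is at most twice their average error. Sampling without replacement changes the failure probability by at most $k^2/n$. Each item takes time $k^{O(r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We begin with the reduction of~\cite{MV18}. Since $\alpha(1-p)^r>2^{-r}$, Chernoff bounds show that with probability $1-o(1)$, on every $r$-set, more than a $2^{-r}$ fraction of the reports are entirely correct. Forbidding a least frequent report on each $r$-set then gives constraints that $x$ satisfies.

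Take $\xi$ from Lemma~\ref{lem:label}. Let $k'$ be the sample size in Theorem~\ref{thm:csp}(a) for error $\xi$ and failure probability $\delta/4$. Draw $k'$ random items, \emph{without} verifying them, and run that algorithm on each of their $2^{k'}$ labelings. Let $P$ be the coarsest partition on whose cells all the outputs are constant. It has a constant number of cells and is found in time $O(n)$.

With probability $1-\delta/4$, the output for the true labeling is within $\xi n$ of $x$, and then $\imp(P)\le\xi$. Finish by running LabelCells on $O(n)$ randomly chosen reviewers. Properties (T1) and (T2) cover all boxes at once, so Lemmas~\ref{lem:typical} and~\ref{lem:label} apply even though $P$ depends on the reviews.
\end{proof}

\section{Lower Bounds}

In this section each reviewer is good independently with probability $\alpha$. Hence any law in $K_{x_e}$ can be realized as the law of the report on a tuple $e$, independently across reviewers.

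\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix disjoint sets $A_1,\dots,A_d\subseteq[n]$. For $v\in\bits^d$, let $x^v$ equal $v_i$ on $A_i$ and $1$ elsewhere. Suppose a tuple $e$ has $r_i$ items in $A_i$. Majority is a maximum-likelihood rule in each set, so
\[
\alpha\sum_y\max_vN_{x^v_e}(y)=\alpha\prod_i\beta(r_i)\le1.
\]
Thus a single distribution dominates $\alpha N_{x_e^v}$ for every $v$. By realizing this distribution on each tuple, the adversary makes the reviews independent of $v$. Let $v$ be uniform. The rest is the standard PAC argument~\cite{EHKV89}.

First take $|A_i|=\lfloor8\eps n/d\rfloor$, and suppose $k\le d/(64\eps)$. The expected number of sets containing a verified item is at most $d/8$, so with probability at least $1/2$ there are at most $d/4$ of them. The other sets then contain more than $2\eps n$ items. Negating $v$ on those sets leaves the learner's view unchanged, and no output is accurate for both choices. So the learner fails with probability at least $1/4>\delta$.

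Next take $|A_1|=\lceil3\eps n\rceil$ and the other sets empty. The verified items miss $A_1$ with probability $(1-3\eps)^k-o(1)$, and the learner then fails with probability at least $1/2$. Hence $k=\Omega(\log(1/\delta)/\eps)$. Together the two cases give the bound on $k$.

Finally, let $x$ be uniform and all reports be honest. If $rm+k\le n/2$, then half the items are never seen, and with high probability the learner makes at least $(1/4-o(1))n$ errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take a $(t-1)$-hiding strategy $Q$ with parameter $\theta$. Let $\mathcal J$ be the joint law of $(u,y)$ in the definition of hiding, and let $\nu$ be the law of $y$. Under $\mathbb P$, the $x_i$ are independent with mean $\theta$, and $y_j\sim Q_{x_{e_j}}$. Under $\mathbb P_0$, each $y_j$ is drawn from $\nu$. Below, $C$ denotes constants that depend only on $Q,\theta,r$.

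Given $x$, the likelihood ratio of one review is $\Lambda_x(e,y)=Q_{x_e}(y)/\nu(y)$. It is well defined because every $u$ has positive probability. With $\chi_S$ as in the proof of Proposition~\ref{prop:t}, hiding says that
\[
\Lambda_x(e,y)-1=\sum_{|S|\ge t}c_S(y)\chi_S(x_e)
\]
for some coefficients $c_S(y)$. The likelihood ratio of all the reviews is $\sum_{J\subseteq[m]}\E_x\prod_{j\in J}(\Lambda_x(e_j,y_j)-1)$. Under $\mathbb P_0$ these terms are orthogonal, and those with $|J|>D$ are orthogonal to every degree-$D$ statistic. Let $x'$ be an independent copy of $x$, and put $Z=\E_{\mathbb P_0}[(\Lambda_x-1)(\Lambda_{x'}-1)]$. Cauchy--Schwarz gives
\begin{equation}\label{eq:ld}
(\E_{\mathbb P}f-\E_{\mathbb P_0}f)^2\le\operatorname{Var}_{\mathbb P_0}(f)\sum_{b=1}^D\binom mb\E_{x,x'}Z^b.
\end{equation}

The variable $Z$ is a fixed linear combination of the averages $U=\E_e\chi_S(x_e)\chi_{S'}(x'_e)$ with $|S|,|S'|\ge t$. Let $s=|S\cup S'|\ge t$. Each term of $U$ is a product of $s$ functions, with mean zero and variance one, of distinct pairs $(x_i,x_i')$. These pairs are independent. So two terms are orthogonal unless they involve the same $s$ items, and $\E U^2\le1/\binom ns$.

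Hypercontractivity for finite product spaces~\cite[Theorem~10.21]{OD14} states that a sum $U$ of functions of at most $s$ coordinates each satisfies $\|U\|_b\le(Cb)^{s/2}\|U\|_2$, where $C$ depends only on the smallest atom of a coordinate. We apply it with the pairs $(x_i,x_i')$ as coordinates, and obtain $\|Z\|_b\le C(b/n)^{t/2}$ for $1\le b\le n$. Since $\binom mb\le(3m/b)^b$, the sum in~\eqref{eq:ld} is at most
\[
\sum_{b\ge1}\big(3C\,m\,D^{t/2-1}n^{-t/2}\big)^b=o(1).
\]

It remains to build the test. No strategy is $r$-hiding, so $u$ and $y$ are dependent under $\mathcal J$. By compactness, $\mathcal J$ has total variation distance at least some $\tau>0$ from every law of the form $\pi\times\nu$. Set $\eps_0=\tau/(4r)$.

Choose $k$ random items and run the learner with each of their $2^k$ labelings. For each output $\hat x$, compute the empirical law of $(\hat x_e,y)$ over the extra reviewers. Accept if one of these is within $\tau/2$ of $\mathcal J$. With probability $1-o(1)$, all $2^k$ empirical laws are within $o(1)$ of the laws they sample. Under $\mathbb P_0$ those laws have the form $\pi\times\nu$, and the test rejects. Under $\mathbb P$, with probability $1-\delta-o(1)$, the run with the true labeling gives a law within $r\eps_0+o(1)$ of $\mathcal J$, and the test accepts.
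\end{proof}

When $t=r$ there is also a direct reduction from planted noisy $r$-XOR with bias $\rho=\alpha(2-2p)^r-1$. Given a noisy parity of $x_e$, report a uniformly random $y$ with that parity. This report has exactly the law~\eqref{eq:xor}. Trying all $2^k$ answers to the verification then gives a constant-size list containing an approximation of the planted assignment. For $\rho<1$ and $r\ge3$, no polynomial-time algorithm is known to do this from $n^{r/2-\Omega(1)}$ equations.

\section{Future Work}

The number of verified values in Theorem~\ref{thm:main} is optimal up to an absolute constant, but we have optimized the number of reviewers only as a function of $n$. The constant $C$, and the constants in the running times, come from compactness and regularity arguments and are very large. How many reviewers per item are really needed, in terms of $r$, $\eps$ and the gap $\alpha(2-2p)^r-1$?

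Our algorithm for $n^{t/2}$ reviewers solves semidefinite programs, while the linear-time algorithm still needs a dense dataset. We do not know whether recovery from $O(n+n^{t/2})$ reviewers is always possible in time nearly linear in the size of the data.

Finally, $t$ is the exponent for arbitrarily small $\eps$, and the strategies of Proposition~\ref{prop:t}(iv) hide only a small set of items. For a given $\eps$, a smaller exponent may suffice. An explicit description of this dependence would connect the present results to the regime of~\cite{SVC16}, where $r$ grows with $1/\eps$ and linearly many reviewers suffice for an efficient algorithm.

\end{document}
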